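\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathscr P}
\newcommand{\sM}{\mathscr M}
\newcommand{\sX}{\mathscr X}
\newcommand{\sU}{\mathscr U}
\newcommand{\sK}{\mathscr K}
\newcommand{\sH}{\mathscr H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\LAW}{LAW}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Closed-loop Equilibrium for Time-Inconsistent McKean--Vlasov Control:
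A Short Proof of the Theorem of Mei and Zhu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mei and Zhu on closed-loop
equilibria for time-inconsistent McKean--Vlasov control. We keep their standing
hypotheses: Lipschitz dynamics with an uncontrolled diffusion coefficient,
additive separation of control and distribution, a Lipschitz minimizer of the
Hamiltonian, and solvability, with regularity and stability bounds, of the
time-inconsistent Hamilton--Jacobi--Bellman equation. The fixed point is taken in
a weakly compact set of Lipschitz drifts, so that no compactness of probability
measures is needed and the only stochastic estimate is one contraction inequality
in $L^2$. An equilibrium exists whenever the initial law has a finite second
moment, where the original theorem asks for a moment of order $2+\delta$. It is
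unique under an explicit smallness condition.
\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a filtered probability space
$(\Omega,\mathcal F,\mathbb F,\mathbf P)$ which satisfies the usual conditions and
carries an $\ell$-dimensional $\mathbb F$-Brownian motion $W$. We study the
controlled McKean--Vlasov stochastic differential equation (SDE for short)
\begin{equation}\label{sde}
\begin{cases}
dX(t)=a\big(t,X(t),\rho(t);u(t,X(t))\big)dt+b\big(t,X(t),\rho(t)\big)dW(t),\\
\rho(t)=\law(X(t)),\qquad X(0)=\xi.
\end{cases}
\end{equation}
The \emph{state} $X$ takes values in $\R^d$, and the \emph{closed-loop strategy}
$u$ takes values in a metric space $U$.

The mean-field game approach \cite{HMC,LL} to such a system has two steps. One
first replaces $\rho(\cdot)$ by a given curve of measures $\mu$ and solves the
resulting control problem. One then asks that the strategy so obtained reproduce
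$\mu$ through \eqref{sde}. When the cost depends on the time at which it is
evaluated, as it does under non-exponential discounting, the first step is
time-inconsistent. The optimal strategy is then replaced by a locally optimal one,
given by the time-inconsistent Hamilton--Jacobi--Bellman (HJB for short) equation
of Yong \cite{Yong}; see also \cite{WYY}.

Mei and Zhu \cite[Theorem 4.4]{MZ} assumed certain bounds on the solution of that
equation and proved that the two steps have a fixed point if $\xi$ has a moment of
order $2+\delta$. For square-integrable $\xi$ they proved existence and uniqueness
under a smallness condition. Their first assertion comes from Schauder's theorem
on a set of curves of measures. To obtain an invariant compact set one needs a
higher moment estimate, an estimate of time increments, a compactness criterion in
the Wasserstein space and the Arzel\`a--Ascoli theorem. The set must also be
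realized as a convex subset of a topological vector space.

Compact sets of measures play the same role in related work. Carmona and Delarue
\cite{CD} apply Schauder's theorem to pairs consisting of a decoupling field and a
law. In \cite[Chapter 4]{CDbook} they treat square-integrable initial states by
means of conditional moment bounds. For time-inconsistent games, relaxed
equilibria have recently been constructed in \cite{BWYZ} by entropy regularization
and in \cite{WZ} by a set-valued fixed point theorem. The latter paper assumes
bounded coefficients and non-degenerate noise, and works on the product of a space
of Young measures with the compact set of curves used in \cite{MZ}.

In this paper we perform the two steps in the opposite order and take as unknown
the part of the \emph{drift} that is produced by the control. The hypotheses of
\cite{MZ} place this function in a fixed set $\sK$ of vector fields which are
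Lipschitz in space, so invariance requires no estimate of the state. The set $\sK$
is bounded, closed and convex in a Hilbert space, hence weakly compact. Weak
convergence is enough to pass to the limit in the SDE, because the drift enters
only through its time integral. This observation (Lemma \ref{lem-weak}) replaces
all the steps listed above and removes the moment of order $2+\delta$.
Well-posedness of the SDE, the second moment bound and stability all follow from
one contraction inequality (Lemma \ref{lem-sde}). No result of \cite{MZ} is used.

The ingredients have precedents. Ducasse, Mazanti and Santambrogio \cite{DMS} take
a fixed point in a weak-$*$ compact ball of bounded velocity fields, for a game
with non-degenerate noise, and obtain continuity from the parabolic Fokker--Planck
equation. Continuous dependence of differential equations under convergence of the
time integrals of their coefficients goes back to Gikhman. The corresponding
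compactness of uniformly Lipschitz vector fields is found in Artstein \cite{Art},
and Fornasier and Solombrino \cite{FS} use it in mean-field optimal control. The
contraction method for McKean--Vlasov equations is classical \cite{Szn}, and the
exponentially weighted norm is Bielecki's device. Our contribution is to combine
these ideas into a proof of the theorem of \cite{MZ}.

Section \ref{sec-not} fixes the notation. The two lemmas on the state equation are
proved in Section \ref{sec-dyn}. Section \ref{sec-hjb} recalls the HJB equation
and converts strategies into drifts. The theorem is stated and proved in Section
\ref{sec-eq}, and Section \ref{sec-end} comments on its scope.

\subsection{Notations and Preliminaries}\label{sec-not}

Vectors and matrices carry the Euclidean norm $|\cdot|$, and $\|\cdot\|_2$ is the
norm of $L^2(\Omega)$. The metric of $U$ is $d_U$, and $v_0\in U$ is a base point.
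We write $\sP_2(\R^d)$ for the probability measures with finite second moment, $w$
for the Wasserstein-$2$ distance, and $\delta_x$ for the Dirac mass at $x$. Fix
$\gamma\in\sP_2(\R^d)$ and an $\mathcal F_0$-measurable $\xi$ with law $\gamma$.
Put
\[
\sM_\gamma:=\{\mu\in C([0,T],\sP_2(\R^d)):\mu(0)=\gamma\},\qquad
m(\mu_1,\mu_2):=\sup_{0\le t\le T}w(\mu_1(t),\mu_2(t)).
\]

Let $\sX$ be the Banach space of continuous adapted $\R^d$-valued processes with
$\sup_{t\le T}|X(t)|\in L^2(\Omega)$. For each $\lambda>0$ its usual norm is
equivalent to
\[
\|X\|_{(\lambda)}:=\sup_{0\le t\le T}e^{-\lambda t}
\Big\|\sup_{0\le s\le t}|X(s)|\Big\|_2 .
\]
Since $w(\law(\eta),\law(\zeta))\le\|\eta-\zeta\|_2$, the curve
$\LAW(X):t\mapsto\law(X(t))$ is continuous for $X\in\sX$, and
\begin{equation}\label{law}
m(\LAW(X),\LAW(Y))\le e^{\lambda T}\|X-Y\|_{(\lambda)} .
\end{equation}

Besides the contraction principle, we use two standard facts of functional
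analysis.
\begin{itemize}
\item[(F1)] A bounded, closed and convex subset of a separable Hilbert space is
compact and metrizable in the weak topology.
\item[(F2)] (Schauder--Tychonoff \cite{Tyc}.) A continuous map of a nonempty
compact convex subset of a Hausdorff locally convex space into itself has a fixed
point.
\end{itemize}

\section{Distribution-dependent Dynamics}\label{sec-dyn}

The coefficients of \eqref{sde} are as in \cite[Assumption 2.2]{MZ}.

\begin{assumption}\label{A-dyn}
The maps $a:[0,T]\times\R^d\times\sP_2(\R^d)\times U\to\R^d$ and
$b:[0,T]\times\R^d\times\sP_2(\R^d)\to\R^{d\times\ell}$ are continuous. For some
$\kappa_0>0$ and all values of the arguments,
\begin{align*}
|a(t,0,\rho;v_0)|+|b(t,0,\rho)|&\le\kappa_0\Big(1+\int_{\R^d}|x|^2\rho(dx)\Big),\\
|a(t,x_1,\rho_1;v_1)-a(t,x_2,\rho_2;v_2)|
&\le\kappa_0\big(|x_1-x_2|+w(\rho_1,\rho_2)+d_U(v_1,v_2)\big),\\
|b(t,x_1,\rho_1)-b(t,x_2,\rho_2)|&\le\kappa_0\big(|x_1-x_2|+w(\rho_1,\rho_2)\big).
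\end{align*}
\end{assumption}

Fix $L\ge2\kappa_0$ and set $\lambda:=8L+32L^2$. Let $\sK$ be the set of Borel
maps $h:[0,T]\times\R^d\to\R^d$ such that
\[
|h(t,0)|\le L\quad\text{and}\quad|h(t,x)-h(t,y)|\le L|x-y|
\qquad\text{for all }t,x,y.
\]
For $h\in\sK$ we consider the equation $X=\Gamma_hX$, where
\begin{equation}\label{Gamma}
\begin{split}
(\Gamma_hX)(t):=\xi&+\int_0^t\big[a(s,X(s),\law(X(s));v_0)+h(s,X(s))\big]ds\\
&+\int_0^tb(s,X(s),\law(X(s)))\,dW(s).
\end{split}
\end{equation}

\subsection{Existence, Uniqueness and Stability of the Solution}

The following lemma contains all the stochastic calculus that we need.

\begin{lemma}\label{lem-sde}
Under Assumption \ref{A-dyn}, for every $h\in\sK$ the equation $X=\Gamma_hX$ has
exactly one solution $X^h\in\sX$. For $h,k\in\sK$,
\begin{equation}\label{stab}
\|X^h\|_{(\lambda)}\le1+2\|\xi\|_2,\qquad
\|X^h-X^k\|_{(\lambda)}\le
2\Big\|\int_0^{\cdot}(h-k)(s,X^k(s))\,ds\Big\|_{(\lambda)} .
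\end{equation}
\end{lemma}

\begin{proof}
Let $c\ge0$, and let $p$ and $\sigma$ be progressively measurable with
$\|p(s)\|_2\le2Lce^{\lambda s}$ and $\|\sigma(s)\|_2\le Lce^{\lambda s}$.
Minkowski's inequality, Doob's inequality and the It\^o isometry give
\[
\Big\|\int_0^\cdot p\,ds+\int_0^\cdot\sigma\,dW\Big\|_{(\lambda)}
\le\frac{2Lc}{\lambda}+\frac{2Lc}{\sqrt{2\lambda}}\le\frac c2 .
\]
The two integrands of $\Gamma_h0-\xi$ are bounded by $\kappa_0+L$ and $\kappa_0$,
so this applies to them with $c=1$. Those of $\Gamma_hX-\Gamma_hY$ have $L^2$
norms at most $(2\kappa_0+L)\|X(s)-Y(s)\|_2$ and $2\kappa_0\|X(s)-Y(s)\|_2$, so it
applies to them with $c=\|X-Y\|_{(\lambda)}$. Hence
\[
\|\Gamma_h0\|_{(\lambda)}\le\|\xi\|_2+\tfrac12,\qquad
\|\Gamma_hX-\Gamma_hY\|_{(\lambda)}\le\tfrac12\|X-Y\|_{(\lambda)} .
\]
Thus $\Gamma_h$ is a contraction of $\sX$. By the triangle inequality, its unique
fixed point $X^h$ satisfies
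$\|X^h-Y\|_{(\lambda)}\le2\|\Gamma_hY-Y\|_{(\lambda)}$ for every $Y\in\sX$. The
choices $Y=0$ and $Y=X^k=\Gamma_kX^k$ give \eqref{stab}.
\end{proof}

We may therefore define $\cS:\sK\to\sM_\gamma$ by $\cS(h):=\LAW(X^h)$.

\subsection{Weak Continuity with Respect to the Drift}

Since $|h(t,x)|\le L(1+|x|)$ for $h\in\sK$, we can regard $\sK$ as a bounded
convex subset of the separable Hilbert space
\[
\sH:=L^2\big([0,T]\times\R^d,\ e^{-|x|}dt\,dx;\ \R^d\big).
\]
If $h,k\in\sK$ agree almost everywhere, then $h(t,\cdot)=k(t,\cdot)$ for almost
every $t$, and $X^h=X^k$ by \eqref{stab}. So $\cS$ is well defined on equivalence
classes.

\begin{lemma}\label{lem-weak}
Let Assumption \ref{A-dyn} hold and give $\sK$ the weak topology of $\sH$. Then
$\sK$ is compact, and $\cS:\sK\to(\sM_\gamma,m)$ is continuous.
\end{lemma}

\begin{proof}
Suppose that $h_n\in\sK$ and $h_n\to h$ in norm. Pass to a subsequence which
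converges almost everywhere. For $t$ outside a Borel null set, the $L$-Lipschitz
maps $h_n(t,\cdot)$ converge on a dense set, hence everywhere. Their limit, taken
to be $0$ for the exceptional $t$, belongs to $\sK$ and represents $h$. Thus $\sK$
is closed, and by (F1) it is weakly compact and metrizable.

Now let $h_n\to h$ weakly in $\sK$. Write $X:=X^h$ and
\[
R_n(t):=\int_0^t(h_n-h)(s,X(s))\,ds .
\]
Fix $\omega$, $t$ and $r>0$, and let $B_r$ be the ball of radius $r$ about the
origin. As $h_n-h$ is $2L$-Lipschitz in space,
\[
|R_n(t)|\le2LTr+\frac1{\operatorname{vol}(B_r)}
\Big|\int_0^t\int_{X(s)+B_r}(h_n-h)(s,y)\,dy\,ds\Big| .
\]
The double integral is over a fixed bounded set. It is therefore a continuous
linear function of $h_n-h\in\sH$ and tends to $0$. Since $r$ is arbitrary,
$R_n(t)\to0$.

All the $R_n$ are Lipschitz in $t$ with constant $Z:=2L(1+\sup_s|X(s)|)$, so the
convergence is uniform in $t$. Moreover $\sup_t|R_n(t)|\le TZ\in L^2(\Omega)$, and
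dominated convergence gives $\|R_n\|_{(\lambda)}\to0$. By \eqref{stab} and
\eqref{law}, $m(\cS(h_n),\cS(h))\to0$.
\end{proof}

\section{Time-inconsistent Control along a Given Curve}\label{sec-hjb}

Let $f$ and $g$ be real-valued running and terminal costs. Given
$\mu\in\sM_\gamma$, let $Y$ follow \eqref{sde} with $\mu(t)$ in place of
$\rho(t)$. Evaluated at time $\tau$, the cost of starting from $Y(t)=x$ is
\[
\mathbf E_{t,x}\Big[\int_t^Tf\big(\tau;s,Y(s),\mu(s);u(s,Y(s))\big)ds
+g\big(\tau;Y(T),\mu(T)\big)\Big].
\]
The next hypothesis is \cite[Assumption 3.1]{MZ}.

\begin{assumption}\label{A-psi}
(1) The drift and the running cost have the form
\[
a(t,x,\rho;v)=a_1(t,x,\rho)+a_2(t,x;v),\qquad
f(\tau;t,x,\rho;v)=f_1(\tau;t,x,\rho)+f_2(\tau;t,x;v).
\]
(2) For each $(t,x,q)\in[0,T]\times\R^d\times\R^d$, the function
$v\mapsto q\cdot a_2(t,x;v)+f_2(t;t,x;v)$ attains its minimum at
$\psi(t,x,q)\in U$, and for some $\beta_\psi>0$,
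\begin{align*}
d_U^2(\psi(t,x,q),v_0)&\le\beta_\psi(1+|x|^2+|q|^2),\\
d_U(\psi(t,x_1,q_1),\psi(t,x_2,q_2))&\le\beta_\psi(|x_1-x_2|+|q_1-q_2|).
\end{align*}
\end{assumption}

With $D$ denoting differentiation in $x$, the time-inconsistent HJB equation of
\cite{Yong} for this problem is
\begin{equation}\label{hjb}
\begin{cases}
\Theta_t(\tau;t,x)+\frac12\Tr\big[(bb^\top)(t,x,\mu(t))D^2\Theta(\tau;t,x)\big]\\
\qquad+\,a(t,x,\mu(t);u(t,x))\cdot D\Theta(\tau;t,x)+f(\tau;t,x,\mu(t);u(t,x))=0,\\
u(t,x)=\psi(t,x,D\Theta(t;t,x)),\qquad\Theta(\tau;T,x)=g(\tau;x,\mu(T)).
\end{cases}
\end{equation}
When it has a unique solution $\Theta^\mu$, we denote the strategy $u$ in
\eqref{hjb} by $\cT_2(\mu)$. As is implicit in \cite{MZ}, the maps $\psi$ and
$(t,x)\mapsto D\Theta^\mu(t;t,x)$ are understood to be Borel.

To pass from strategies to drifts, let $\sU_\alpha$ be the set of Borel maps
$u:[0,T]\times\R^d\to U$ such that, for every $t$, the map $u(t,\cdot)$ is
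$\alpha$-Lipschitz and $d_U(u(t,0),v_0)\le\alpha$. For $u\in\sU_\alpha$ put
\[
h_u(t,x):=a(t,x,\rho;u(t,x))-a(t,x,\rho;v_0),
\]
which does not depend on $\rho$ by Assumption \ref{A-psi}(1). Take
$L:=\kappa_0(2+\alpha)$. Assumption \ref{A-dyn} gives, for
$u,u_1,u_2\in\sU_\alpha$,
\begin{equation}\label{hu}
h_u\in\sK,\qquad|h_{u_1}(t,x)-h_{u_2}(t,x)|\le\kappa_0\,d_U(u_1(t,x),u_2(t,x)).
\end{equation}
Equation \eqref{sde} is precisely $X=\Gamma_{h_u}X$. By Lemma \ref{lem-sde} it has
a unique solution in $\sX$, whose curve of laws is
\[
\cT_1^\gamma(u):=\cS(h_u).
\]

\section{Equilibrium}\label{sec-eq}

We use the notion of equilibrium of \cite[Definition 4.1]{MZ}.

\begin{definition}
An \emph{equilibrium} is a curve $\mu^\star\in\sM_\gamma$ such that
$\cT_1^\gamma(\cT_2(\mu^\star))=\mu^\star$. Its \emph{equilibrium strategy} is
$\cT_2(\mu^\star)$.
\end{definition}

\subsection{Existence and Uniqueness}

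The last hypothesis of the theorem is \cite[Assumption 4.3]{MZ}.

\begin{assumption}\label{A-hjb}
There are positive constants $\beta_\Theta^0,\beta_\Theta^1,\beta_\Theta^3$ with
the following properties.

(a) For each $\mu\in\sM_\gamma$, equation \eqref{hjb} has a unique classical
solution $\Theta^\mu$ with
\[
|D^2\Theta^\mu(t;t,x)|\le\beta_\Theta^0,\qquad
|D\Theta^\mu(t;t,0)|\le\beta_\Theta^1\qquad\text{for all }t,x.
\]

(b) For all $\mu_1,\mu_2\in\sM_\gamma$ and all $t,x$,
\[
|D\Theta^{\mu_1}(t;t,x)-D\Theta^{\mu_2}(t;t,x)|
\le\beta_\Theta^3(1+|x|)\,m(\mu_1,\mu_2).
\]
\end{assumption}

From now on the constants of the preceding sections are
\[
\alpha:=\max\Big\{\beta_\psi(1+\beta_\Theta^0),\
\sqrt{\beta_\psi\big(1+(\beta_\Theta^1)^2\big)}\Big\},\qquad
L:=\kappa_0(2+\alpha),\qquad\lambda:=8L+32L^2 .
\]
We also write $M:=\int_{\R^d}|x|^2\gamma(dx)=\|\xi\|_2^2$ and
$C_\gamma:=4\kappa_0e^{\lambda T}T(1+\sqrt M)$.

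\begin{theorem}\label{main}
Let $\gamma\in\sP_2(\R^d)$, and let Assumptions \ref{A-dyn}, \ref{A-psi} and
\ref{A-hjb} be satisfied.
\begin{itemize}
\item[\rm(1)] There is an equilibrium.
\item[\rm(2)] If $C_\gamma\beta_\psi\beta_\Theta^3<1$, there is exactly one. In
particular, this is so if $\beta_1\beta_\alpha\beta_\psi\beta_\Theta^3T(1+M)<1$,
where $\beta_1:=2\kappa_0$ and $\beta_\alpha:=5e^{2\lambda T}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumptions \ref{A-psi}(2) and \ref{A-hjb} show that $\cT_2$ maps $\sM_\gamma$
into $\sU_\alpha$ and that
\begin{equation}\label{T2}
d_U\big(\cT_2(\mu_1)(t,x),\cT_2(\mu_2)(t,x)\big)
\le\beta_\psi\beta_\Theta^3(1+|x|)\,m(\mu_1,\mu_2).
\end{equation}

(1) Put $\cG(\mu):=h_{\cT_2(\mu)}$, so that $\cT_1^\gamma\circ\cT_2=\cS\circ\cG$.
By \eqref{hu} and \eqref{T2}, $\cG$ maps $\sM_\gamma$ into $\sK$ and is Lipschitz
for the norm of $\sH$, because $(1+|x|)^2e^{-|x|}$ is integrable. By Lemma
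\ref{lem-weak}, $\cG\circ\cS$ is a weakly continuous map of the nonempty, weakly
compact, convex set $\sK$ into itself. By (F2) it has a fixed point $h^\star$. Then
$\mu^\star:=\cS(h^\star)$ satisfies $\cS(\cG(\mu^\star))=\cS(h^\star)=\mu^\star$,
so it is an equilibrium.

(2) Let $u_1,u_2\in\sU_\alpha$ satisfy
$d_U(u_1(t,x),u_2(t,x))\le\varepsilon(1+|x|)$ for all $t,x$. By \eqref{law},
\eqref{stab} and \eqref{hu},
\begin{equation}\label{T1}
m\big(\cT_1^\gamma(u_1),\cT_1^\gamma(u_2)\big)
\le2e^{\lambda T}\kappa_0\varepsilon T\big(1+\|X^{h_{u_2}}\|_{(\lambda)}\big)
\le C_\gamma\varepsilon .
\end{equation}
By \eqref{T2} and \eqref{T1}, any two equilibria satisfy
$m(\mu_1,\mu_2)\le C_\gamma\beta_\psi\beta_\Theta^3\,m(\mu_1,\mu_2)$, so they
coincide. The last assertion follows from $1+\sqrt M\le2(1+M)$, which gives
$C_\gamma\le\beta_1\beta_\alpha T(1+M)$.
\end{proof}

\begin{remark}
(1) Theorem \ref{main} contains \cite[Theorem 4.4]{MZ}. Part (1) is stated there
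with an additional moment of order $2+\delta$. In part (2), \cite{MZ} gives no
values for $\beta_1$ and $\beta_\alpha$. They are introduced as constants for which
$\mathbf E\sup_t|X(t)|^2\le\beta_\alpha(1+M)$ and for which the left side of
\eqref{T1} is at most $\beta_1\beta_\alpha T(1+M)\varepsilon$. Our values have
both properties, by \eqref{stab} and \eqref{T1}. The comparison of two equilibria
works unchanged for any other pair with these properties.

(2) For existence, Assumption \ref{A-hjb}(b) can be weakened to continuity of
$\mu\mapsto D\Theta^\mu(t;t,x)$ for each $(t,x)$. Indeed, dominated convergence
then shows that $\cG:\sM_\gamma\to\sH$ is continuous.
\end{remark}

The following example is not part of the proof. It explains why a topological fixed
point theorem appears in part (1), and why part (2) needs an extra condition. For
an earlier example of non-uniqueness, see \cite[Section 2.6]{CD}.

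\begin{example}
Let $\varphi:\R^d\to\R^d$ be bounded and Lipschitz, and write $\bar\rho$ for the
mean of $\rho$. Take $T=1$, $U=\R^d$, $v_0=0$, $\gamma=\delta_0$ and
\[
a=v,\qquad b=0,\qquad f=\tfrac12|v|^2,\qquad g=-x\cdot\varphi(\bar\rho).
\]
Then $\psi(t,x,q)=-q$. With $c:=\varphi(\overline{\mu(1)})$, equation \eqref{hjb}
is solved by $\Theta^\mu=-c\cdot x-\frac12(1-t)|c|^2$. This is the only classical
solution with bounds as in Assumption \ref{A-hjb}(a). Indeed, integration along
the flow of its strategy $u$ shows that such a solution is independent of $\tau$.
It then solves the ordinary HJB equation, so it is the value function by the usual
verification argument. All three assumptions thus hold.

Here $\cT_2(\mu)\equiv c$, so the equilibria are the curves $t\mapsto\delta_{tc}$
with $c=\varphi(c)$. Theorem \ref{main}(1) therefore implies that every bounded
Lipschitz map of $\R^d$ has a fixed point, which gives Brouwer's theorem by
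retraction and uniform approximation. If $\varphi$ is the projection onto the unit
ball, there are infinitely many equilibria.
\end{example}

\section{Concluding Remarks}\label{sec-end}

Under Assumptions \ref{A-dyn}, \ref{A-psi} and \ref{A-hjb}, the choice of the drift
as the unknown reduces the theorem of Mei and Zhu to a contraction inequality, a
weak continuity lemma and the Schauder--Tychonoff theorem. The argument needs
neither non-degenerate noise nor moments of order greater than two. Assumption
\ref{A-hjb} is a hypothesis here, exactly as in \cite[Theorem 4.4]{MZ}. Sufficient
conditions for it, and the semi-linear models of \cite[Section 5]{MZ}, are separate
questions which we have not considered.

\end{document}
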